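\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{modelassumption}{Model Assumption}[section]
\newtheorem{stepassumption}{Step Assumption}[section]
\newtheorem{parameterassumption}{Parameter Assumption}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}[section]
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Short Convergence Proof for an Interior-Point Trust-Region Method for Nonsmooth Bound-Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

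\begin{abstract}
We give a short, self-contained proof of the global convergence theorem of Leconte and Orban for RIPM, their interior-point trust-region method for nonsmooth regularized problems with bound constraints.
The proof covers the inner and the outer iterations, for both criticality measures of the method.
It rests on a scalar recursion for the complementarity residual, two inequalities for the Cauchy step, and Fermat's rule.
It uses no earlier convergence theorem, no bound on the inner multipliers, no subdifferential sum rule and no epi-convergence.
The assumptions of a uniform lower bound on the radii and of an epi-continuous model disappear.
So does convexity, if one step length in the stopping test is halved.
Two conditions that the original paper mentions only outside its formal statements are made explicit, and counterexamples show that they cannot be omitted.
\end{abstract}

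\noindent\textbf{Key words.} Interior-point method, trust-region method, nonsmooth optimization, global convergence.

\noindent\textbf{AMS subject classifications.} 49J52, 65K10, 90C26, 90C51.

\section{Introduction}

This note concerns the problem
\begin{equation}\label{eq:nlp}
  \underset{x\in\R^n}{\text{minimize}}\ \ f(x)+h(x)\quad\text{subject to } x\ge 0,
\end{equation}
in which $\nabla f$ is Lipschitz continuous on $\R^n$ with constant $L_f$, and $h:\R^n\to\R\cup\{+\infty\}$ is proper and lower semicontinuous (lsc).
Neither function need be convex.
The method RIPM of Leconte and Orban~\cite{LO} takes $\{\mu_k\}\searrow0$ and, for each $k$, applies proximal trust-region iterations to
\begin{equation}\label{eq:barrier}
  F_k:=f+\phi_k+h,\qquad \phi_k(x):=-\mu_k\sum_{i=1}^n\log x_i,
\end{equation}
where $\phi_k(x)=+\infty$ unless $x>0$.
The main theorem of~\cite{LO} is that RIPM converges globally: each sequence of inner iterations stops, the stationarity residual of the outer iterates tends to zero, and their limit points are first-order stationary \cite[Section~5.3, Theorem~3 and Corollary~2]{LO}.
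An analogue holds for a primal-dual criticality measure when the model of $h$ is convex \cite[Theorems~5 and~6, Corollary~3]{LO}.

We prove the main theorem in Theorems~\ref{thm:inner} and~\ref{thm:outer} and Corollary~\ref{cor:limit}, and its analogue in Theorem~\ref{thm:pd}.
Three observations shorten the argument.
First, the dual update contracts the complementarity residual, up to a term quadratic in the step, whether or not its safeguard is active.
It is then enough to look at successful iterations, where the step and the criticality measure vanish simply because the decreases of $F_k$ are summable.
Second, the step length is at most a fixed multiple of the radius, so the trust region is inactive at the end of every late inner loop, however small the radius.
Third, one elementary inequality compares the two criticality measures, and replaces an argument by epi-convergence.

Two statements of~\cite{LO} are false if read literally.
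Theorem~3 there asserts that the ratio of the complementarity tolerance to the distance from the boundary tends to zero.
The tolerances recommended in~\cite{LO} are designed to achieve this, but it does not follow from the stated hypotheses, so we assume it where it is needed; see~\eqref{eq:epsp}.
Proposition~6 there asserts that the inner iterates stay away from the boundary.
We deduce this from boundedness of the iterates, which is assumed in the introduction of~\cite{LO}.
We also allow it as a hypothesis instead of boundedness, since \cite[Parameter Assumption~5.2]{LO} presupposes it.
Section~\ref{sec:examples} gives a counterexample to each literal statement.
No other hypothesis is added.

\subsubsection*{Related research}

Leconte and Orban~\cite{LO} give the only analysis of RIPM that we know of.
The algorithm and the assumptions below are theirs.
So is the plan of Section~\ref{sec:outer}, which is to show that the last Cauchy step is interior and to write down its optimality condition.

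Aravkin, Baraldi and Orban~\cite{ABO} introduce the underlying trust-region method and its criticality measure; see also~\cite{ABLO}.
Inequality~\eqref{eq:basic} and the argument that a small radius forces a successful iteration \cite[Theorem~3.4]{ABO} are due to them, and we reprove both.

Conn, Gould, Orban and Toint~\cite{CGOT} and Conn, Gould and Toint \cite[Chapter~13]{CGT} treat the smooth case.
The dual update is analyzed in~\cite{LO}, after \cite[Theorem~13.6.4]{CGT}, by bounding the multipliers and showing that the safeguard becomes inactive.
We avoid both steps by using the exact residual of a Newton step on the complementarity equation, a familiar tool in linear programming~\cite{Wright}.

De Marchi and Themelis~\cite{DT} study an interior proximal gradient method for nonconvex problems with smooth inequality constraints, and Azmi and De Marchi~\cite{AD} carry that approach to Hilbert spaces for convex regularizers.
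Their inner solvers use backtracking and have neither a trust region nor separate dual iterates, so their results do not cover RIPM.

\subsubsection*{Notation}

The Euclidean norm is $\|\cdot\|$, and $e$ is the vector of ones.
For $x,z\in\R^n$, $X$ and $Z$ are the corresponding diagonal matrices, and $\min x:=\min_i x_i$.
Inequalities, intervals, and minima or maxima of several vectors are componentwise.
When a single iteration $(k,j)$ is under discussion, we omit the indices and mark iteration $(k,j+1)$ with a superscript $+$.

\section{Background}

Let $\psi:\R^n\to\R\cup\{+\infty\}$ be finite at $s$.
A vector $v$ is a Fr\'echet subgradient of $\psi$ at $s$ if $\psi(s')\ge\psi(s)+v^T(s'-s)+o(\|s'-s\|)$.
The limiting subdifferential $\partial\psi(s)$ consists of the limits of Fr\'echet subgradients at points $s_q\to s$ with $\psi(s_q)\to\psi(s)$ \cite[Definition~8.3]{RW}.
The only fact that we need is Fermat's rule: for differentiable $g$,
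\begin{equation}\label{eq:fermat}
  s\text{ is a local minimizer of } g+\psi\quad\Longrightarrow\quad -\nabla g(s)\in\partial\psi(s).
\end{equation}
It holds because $\psi(s')-\psi(s)\ge g(s)-g(s')=-\nabla g(s)^T(s'-s)+o(\|s'-s\|)$ for $s'$ near $s$.

\section{Stationarity}

We call $(x,z)$ a \emph{KKT pair} for~\eqref{eq:nlp} if
\begin{equation}\label{eq:kkt}
  0\in\nabla f(x)-z+\partial h(x),\qquad Xz=0,\qquad x\ge0,\qquad z\ge0.
\end{equation}
The normal cone to $\R^n_+$ at $x\ge0$ is $N_{\R^n_+}(x)=\{-z\mid z\ge0,\ Xz=0\}$.
Hence $x$ belongs to a KKT pair exactly when
\begin{equation}\label{eq:stat}
  0\in\nabla f(x)+\partial h(x)+N_{\R^n_+}(x).
\end{equation}
We then call $x$ \emph{first-order stationary}.
This is the form in which stationarity is established in~\cite{LO}; see the end of the proof of Lemma~1 there.
The constraint qualification of~\cite{LO} makes~\eqref{eq:stat} necessary for local optimality, but it is not needed to pass from~\eqref{eq:kkt} to~\eqref{eq:stat}.

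\section{Barrier methods}

\subsection{Barrier subproblem}

Inner iteration $j$ of outer iteration $k$ starts from $x_{k,j}>0$, a multiplier $z_{k,j}>0$ and a radius $\Delta_{k,j}>0$.
Its primal multiplier estimate and its complementarity residual are
\[
  y:=\mu X^{-1}e,\qquad r:=Xz-\mu e=X(z-y).
\]
The function $F_k(x+s)$ is modeled by $m(s):=\varphi(s;x)+\psi(s;x)$.

\begin{modelassumption}[{\cite[Model Assumption~5.1]{LO}}]\label{asm:model}
At $s=0$, the value and gradient of $\varphi(\cdot;x)$ are those of $f+\phi_k$ at $x$, and $\nabla\varphi(\cdot;x)$ is Lipschitz continuous with constant $L=L_{k,j}\ge0$.
The function $\psi(\cdot;x)$ is proper and lsc, with $\psi(0;x)=h(x)$ and $\partial\psi(0;x)=\partial h(x)$.
\end{modelassumption}

This assumption is in force throughout.
In~\cite{LO}, $\varphi$ is quadratic with Hessian $B+X^{-1}Z$ or $B+\Theta$, where $B$ is symmetric and $\Theta$ is $X^{-1}Z$ with its entries capped at $\kappa_{\rm bar}>0$.
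Our proofs do not depend on this choice.

Given $\delta=\delta_k\in(0,1)$, steps are confined to the compact box
\begin{equation}\label{eq:box}
  C:=\{s \mid \|s\|_\infty\le\Delta,\ \min(x+s)\ge\delta\min x\}
  \ \supset\ \{s\mid \|s\|\le\Delta,\ \|s\|\le(1-\delta)\min x\}.
\end{equation}
For a multiplier $v\in\R^n$ and a step length $\nu>0$, let
\begin{equation}\label{eq:cauchy}
\begin{gathered}
  \ell(s;v):=h(x)-\psi(s;x)-(\nabla f(x)-v)^Ts,\\
  c\in\argmax_{s\in C}\Big\{\ell(s;v)-\frac{\|s\|^2}{2\nu}\Big\},\qquad
  \xi:=\ell(c;v),\qquad \sigma:=\sqrt{\xi/\nu}.
\end{gathered}
\end{equation}
The maximum is attained because $\ell(\cdot;v)$ is upper semicontinuous.
It is nonnegative because $\ell(0;v)=0$.
Therefore $\xi\ge0$ and
\begin{equation}\label{eq:basic}
  \|c\|^2\le2\nu\xi,\qquad\text{that is,}\qquad \|c\|\le\sqrt2\,\nu\sigma.
\end{equation}
Unless stated otherwise, $c$, $\xi$ and $\sigma$ refer to $v=y$.
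They are then the Cauchy step $s_{k,j,1}$, the decrease $\xi_{\rm cp}$ and the criticality measure of~\cite{LO}.

\begin{algo}[RIPM {\cite[Algorithms~5.1 and~5.2]{LO}}]\label{alg:ripm}
Fix $0<\eta_1\le\eta_2<1$, $0<\gamma_1\le\gamma_2<1<\gamma_3\le\gamma_4$, $0<\kappa_{\rm zul}<1<\kappa_{\rm zuu}$, $\alpha>0$, $\beta\ge1$ and $\Delta_{\max}>0$.
Fix positive sequences $\mu_k$, $\epsilon_{d,k}$, $\epsilon_{p,k}$ decreasing to zero, and $\delta_k\in(0,1)$ with $\delta_k\to\bar\delta<1$.
Take $x_{0,0}>0$ with $h(x_{0,0})<\infty$.
For $k=0,1,\dots$, take $z_{k,0}>0$ and $\Delta_{k,0}\in(0,\Delta_{\max})$, and repeat the following for $j=0,1,\dots$
\begin{enumerate}
\item Select $0<\nu\le1/(L+\alpha^{-1}\Delta^{-1})$ and compute $c$, $\xi$ and $\sigma$.
\item Set $x_{k+1,0}:=x$ and pass to the next $k$ if
\begin{equation}\label{eq:stop}
  \sigma\le\epsilon_{d,k}\quad\text{and}\quad\|r\|\le\epsilon_{p,k}.
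\end{equation}
\item Find $s\in C$ with $\|s\|\le\min(\Delta,\beta\|c\|)$, and let
$\rho:=\dfrac{F_k(x)-F_k(x+s)}{m(0)-m(s)}$.
\item If $\rho<\eta_1$, keep $x$ and $z$.
Otherwise the iteration is \emph{successful}: $x^+:=x+s$, and $z^+$ is the projection of $\hat z:=y-X^{-1}Zs$ onto
\[
  \mathcal I:=\big[\kappa_{\rm zul}\min(e,z,y^+),\ \max(\kappa_{\rm zuu}e,\,z,\,\kappa_{\rm zuu}\mu^{-1}e,\,\kappa_{\rm zuu}y^+)\big].
\]
\item Set $\Delta^+:=\min(\gamma\Delta,\Delta_{\max})$, with $\gamma\in[\gamma_3,\gamma_4]$ if $\rho\ge\eta_2$, $\gamma\in[\gamma_2,1]$ if $\eta_1\le\rho<\eta_2$, and $\gamma\in[\gamma_1,\gamma_2]$ if $\rho<\eta_1$.
\end{enumerate}
\end{algo}

From the choice in Step~1, we use only
\begin{equation}\label{eq:nu}
  \nu\le\alpha\Delta\le\alpha\Delta_{\max}.
\end{equation}
The steps of RIPM are subject to the following requirement.

\begin{stepassumption}[{\cite[Step Assumption~5.1]{LO}}]\label{asm:step}
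There are $\kappa_{\rm m}>0$ and $\kappa_{\rm mdc}\in(0,1)$, which may depend on $k$ but not on $j$, such that
\[
  |F_k(x+s)-m(s)|\le\kappa_{\rm m}\|s\|^2
  \qquad\text{and}\qquad
  m(0)-m(s)\ge\kappa_{\rm mdc}\,\xi.
\]
\end{stepassumption}

The denominator of $\rho$ can thus vanish only if $\xi=0$, in which case $s=c=0$.
We then set $\rho:=1$.
This gives $z^+=y$, the multiplier that \cite[Section~5.1]{LO} prescribes at a stationary point of $F_k$.

\subsection{Convergence of the inner iterations}\label{sec:inner}

In this section, $k$ is fixed and is omitted from the iterates.
We start with the dual update.

\begin{lemma}\label{lem:dual}
At a successful iteration, let $t:=X^{-1}s$.
If $\|t\|_\infty\le\frac13$, then
\[
  \|r^+\|_\infty\le\tfrac12\|r\|_\infty+\mu\|t\|_\infty^2.
\]
\end{lemma}

\begin{proof}
Since $x_i^+=(1+t_i)x_i$ and $x_i\hat z_i=\mu-t_i(r_i+\mu)$,
\begin{equation}\label{eq:identity}
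  x_i^+\hat z_i-\mu=-t_i(1+t_i)\,r_i-\mu t_i^2.
\end{equation}
The box $\mathcal I$ contains $y^+$, so the projection does not move $\hat z_i$ away from $y_i^+=\mu/x_i^+$.
Hence $|r_i^+|\le|x_i^+\hat z_i-\mu|\le\frac49|r_i|+\mu t_i^2$.
\end{proof}

The next assumption is the second half of \cite[Model Assumption~5.2]{LO}.

\begin{modelassumption}\label{asm:nu}
For each $k$, $\inf_j\nu_{k,j}>0$.
\end{modelassumption}

\begin{theorem}\label{thm:inner}
Let Step Assumption~\ref{asm:step} and Model Assumption~\ref{asm:nu} hold.
Consider an infinite sequence of inner iterations, with Step~2 disregarded, such that
\begin{enumerate}
\item[\rm(a)] $\{x_j\}$ is bounded, or
\item[\rm(b)] $\inf_jF_k(x_j)>-\infty$ and $\inf_j\min x_j>0$.
\end{enumerate}
Then the set $\cS$ of successful iterations is infinite, and
\[
  \lim_{j\in\cS}\sigma_j=0,\qquad \lim_{j\to\infty}r_j=0,\qquad \lim_{j\to\infty}(z_j-y_j)=0.
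\]
In particular, the stopping test~\eqref{eq:stop} is met after finitely many iterations.
\end{theorem}

\begin{proof}
The values $F_k(x_j)$ do not increase, and $F_k$ is lsc.
In case~(a), the iterates therefore lie in a compact subset of $\{x\mid F_k(x)\le F_k(x_0)\}\subset\{x\mid x>0\}$, on which $F_k$ and $\min x$ attain their minima.
Thus (a) implies~(b).

By Step~3, \eqref{eq:basic} and~\eqref{eq:nu},
\begin{equation}\label{eq:step}
  \|s_j\|^2\le2\alpha\beta^2\Delta_j\xi_j.
\end{equation}
As $m(0)=F_k(x_j)$, Step Assumption~\ref{asm:step} gives $|\rho_j-1|\le2\alpha\beta^2\kappa_{\rm m}\Delta_j/\kappa_{\rm mdc}$.
So every iteration with a small enough radius is successful.
Each unsuccessful iteration multiplies the radius by at most $\gamma_2<1$, and therefore $\cS$ is infinite.

Each $j\in\cS$ decreases $F_k$ by at least $\eta_1\kappa_{\rm mdc}\xi_j$, and the total decrease is finite by~(b).
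Hence $\xi_j\to0$ along $\cS$.
Still along $\cS$, we obtain $\sigma_j\to0$ from Model Assumption~\ref{asm:nu}, $s_j\to0$ from~\eqref{eq:step}, and $X_j^{-1}s_j\to0$ from~(b).

Let $a_q$ be the value of $\|r_j\|_\infty$ at the $q$-th successful iteration.
The other iterations do not change $r_j$, so Lemma~\ref{lem:dual} gives $a_{q+1}\le\frac12a_q+o(1)$.
Hence $r_j\to0$, and $z_j-y_j=X_j^{-1}r_j\to0$ by~(b).
\end{proof}

\begin{remark}\label{rem:exact}
For the usual model $\psi(s;x)=h(x+s)$, finite termination needs only the first half of~(b).
Indeed, the second half entered the proof of termination only to give $t=X^{-1}s\to0$ along $\cS$.
For this model, Step Assumption~\ref{asm:step} and the Lipschitz continuity of $\nabla f$ and $\nabla\varphi$ yield
\[
  \mu\sum_i\big(t_i-\log(1+t_i)\big)\le\big(\kappa_{\rm m}+\tfrac12L_f+\tfrac12L\big)\|s\|^2.
\]
Since $L\le1/\nu$ is bounded, $s\to0$ already forces $t\to0$.
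\end{remark}

\subsection{Convergence of the outer iterations}\label{sec:outer}

Suppose now that every inner loop stops, as it does under the hypotheses of Theorem~\ref{thm:inner}.
A bar and an index $k$ mark the value of a quantity when the $k$-th loop stops, as in $\bar x_k$, $\bar z_k$, $\bar c_k$ and $\bar\nu_k$.

\begin{parameterassumption}\label{asm:param}
There are numbers $0<\kappa_k\le\min\bar x_k$ with $\epsilon_{d,k}/\kappa_k\to0$.
\end{parameterassumption}

This follows from \cite[Parameter Assumption~5.2]{LO}, where $\kappa_k=\kappa_{{\rm mdb},k}$ is a lower bound on $\min x_{k,j}$ for all $j$.
We do not need \cite[Parameter Assumption~5.1]{LO}, which bounds the radii away from zero uniformly in $k$.

\begin{theorem}\label{thm:outer}
Let Parameter Assumption~\ref{asm:param} hold, and let $w_k:=-\bar c_k/\bar\nu_k+\bar y_k-\bar z_k$.
For all large $k$,
\begin{equation}\label{eq:w}
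  w_k\in\nabla f(\bar x_k)-\bar z_k+\partial\psi(\bar c_k;\bar x_k)
  \qquad\text{and}\qquad
  \|w_k\|\le\sqrt2\,\epsilon_{d,k}+\epsilon_{p,k}/\kappa_k.
\end{equation}
This bound tends to zero if and only if
\begin{equation}\label{eq:epsp}
  \epsilon_{p,k}/\kappa_k\to0.
\end{equation}
\end{theorem}

\begin{proof}
By~\eqref{eq:basic}, \eqref{eq:stop} and~\eqref{eq:nu},
\begin{equation}\label{eq:small}
  \|\bar c_k\|\le\sqrt2\,\bar\nu_k\epsilon_{d,k}\le\sqrt2\,\alpha\bar\Delta_k\epsilon_{d,k}.
\end{equation}
The right-hand side is $o(\bar\Delta_k)$.
It is also $o((1-\delta_k)\kappa_k)$, because $\bar\Delta_k\le\Delta_{\max}$ and $\bar\delta<1$.
By~\eqref{eq:box}, $\bar c_k$ is interior to its box for large $k$, and~\eqref{eq:fermat} applied to~\eqref{eq:cauchy} gives
\begin{equation}\label{eq:incl}
  \bar y_k-\nabla f(\bar x_k)-\bar c_k/\bar\nu_k\in\partial\psi(\bar c_k;\bar x_k).
\end{equation}
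This is the inclusion in~\eqref{eq:w}.
The bound follows from~\eqref{eq:small} and $\|\bar y_k-\bar z_k\|=\|\bar X_k^{-1}\bar r_k\|\le\epsilon_{p,k}/\kappa_k$.
\end{proof}

As observed in \cite[Section~5.3]{LO}, \eqref{eq:stop} implies $\min\bar x_k\ge(\mu_k-\epsilon_{p,k})/\|\bar z_k\|_\infty$.
If $\{\bar z_k\}$ is bounded and both tolerances are $o(\mu_k)$, Parameter Assumption~\ref{asm:param} and~\eqref{eq:epsp} therefore hold with $\kappa_k=\min\bar x_k$.

To pass to the limit, we make the same assumption on $\psi$ as~\cite{LO}.

\begin{modelassumption}[{\cite[Model Assumption~5.4]{LO}}]\label{asm:limit}
If $x_q\to x^*\ge0$, $s_q\to0$, $x_q+s_q>0$, $v_q\in\partial\psi(s_q;x_q)$ and $v_q\to v$, then $v\in\partial h(x^*)$.
\end{modelassumption}

\begin{corollary}\label{cor:limit}
Let Parameter Assumption~\ref{asm:param} and Model Assumption~\ref{asm:limit} hold.
Every limit point $(x^*,z^*)$ of $\{(\bar x_k,\bar y_k)\}$ is a KKT pair, so that $x^*$ is first-order stationary.
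Under~\eqref{eq:epsp}, the same holds for every limit point of $\{(\bar x_k,\bar z_k)\}$.
\end{corollary}

\begin{proof}
By~\eqref{eq:small}, $\bar c_k\to0$ and $\bar c_k/\bar\nu_k\to0$, and by~\eqref{eq:box}, $\bar x_k+\bar c_k>0$.
Model Assumption~\ref{asm:limit}, applied to~\eqref{eq:incl} along the convergent subsequence, gives $z^*-\nabla f(x^*)\in\partial h(x^*)$.
The rest of~\eqref{eq:kkt} follows from $\bar x_k>0$, $\bar y_k>0$ and $\bar X_k\bar y_k=\mu_ke\to0$.
Under~\eqref{eq:epsp}, $\bar y_k-\bar z_k\to0$, so the two sequences have the same limit points.
\end{proof}

This completes the proof of the main theorem.
The approximate KKT bounds of \cite[Theorem~4]{LO} follow at once.

\begin{corollary}\label{cor:approx}
Let Parameter Assumption~\ref{asm:param} hold.
Put $\tilde x_k:=\bar x_k+\bar c_k$ and $\epsilon_{h,k}:=\dist(w_k-\nabla f(\bar x_k)+\bar z_k,\,\partial h(\tilde x_k))$.
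For all large $k$,
\begin{align*}
  \dist\big(\bar z_k-\nabla f(\tilde x_k),\,\partial h(\tilde x_k)\big)
    &\le\epsilon_{h,k}+\sqrt2\,(1+L_f\bar\nu_k)\,\epsilon_{d,k}+\epsilon_{p,k}/\kappa_k,\\
  \max_i\,(\tilde x_k)_i(\bar z_k)_i
    &\le\mu_k+\epsilon_{p,k}+\sqrt2\,\bar\nu_k\epsilon_{d,k}\|\bar z_k\|.
\end{align*}
\end{corollary}

\begin{proof}
By the triangle inequality, the left-hand sides are at most $\epsilon_{h,k}+\|w_k\|+L_f\|\bar c_k\|$ and $\mu_k+\|\bar r_k\|+\|\bar c_k\|\|\bar z_k\|$, respectively.
Apply~\eqref{eq:stop}, \eqref{eq:w} and~\eqref{eq:small}.
\end{proof}

\subsection{Convergence with the primal-dual criticality measure}\label{sec:pd}

Let $c^\cL$, $\xi^\cL$ and $\sigma^\cL$ be defined by~\eqref{eq:cauchy} with $v=z$ and a step length $\nu^\cL$.
Thus $\xi^\cL$ is the decrease \cite[(3.7)]{LO}, computed over the box $C$.
The \emph{primal-dual variant} of Algorithm~\ref{alg:ripm} uses $\sigma^\cL$ instead of $\sigma$ in~\eqref{eq:stop}, and is otherwise unchanged.

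\begin{modelassumption}\label{asm:pd}
At each iteration, either $\psi(\cdot;x)$ is convex and $\nu^\cL=\nu$, or $\nu^\cL=\nu/2$.
\end{modelassumption}

The first alternative is \cite[Algorithm~5.3]{LO} with its convexity assumption.
The second is a modification that admits nonconvex models, such as $\psi(s;x)=\|x+s\|_0$.

\begin{lemma}\label{lem:compare}
Under Model Assumption~\ref{asm:pd}, $\sigma^\cL\le2\sigma+3\|z-y\|$.
\end{lemma}

\begin{proof}
We first check that
\begin{equation}\label{eq:strong}
  \|c^\cL\|^2\le\nu\,\xi^\cL.
\end{equation}
If $\nu^\cL=\nu/2$, this is~\eqref{eq:basic}.
In the convex case it is a standard estimate (cf.~\cite[Lemma~1]{TY}).
For $\theta\in(0,1)$, we have $\theta c^\cL\in C$ and $\ell(\theta c^\cL;z)\ge\theta\xi^\cL$ by concavity.
Optimality of $c^\cL$ then gives $(1-\theta)\xi^\cL\ge(1-\theta^2)\|c^\cL\|^2/(2\nu)$.
Divide by $1-\theta$ and let $\theta\uparrow1$.

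Next, $c^\cL$ is feasible for the problem that defines $c$, whose optimal value is at most $\xi$.
With $d:=\|z-y\|$, this gives
\[
  \xi^\cL=\ell(c^\cL;y)+(z-y)^Tc^\cL\le\xi+\frac{\|c^\cL\|^2}{2\nu}+d\,\|c^\cL\|.
\]
Put $a:=\sqrt{\xi^\cL/\nu}$, so that $\|c^\cL\|\le\nu a$ by~\eqref{eq:strong}.
Dividing by $\nu$, we obtain $a^2\le\sigma^2+\frac12a^2+da$, that is, $(a-d)^2\le2\sigma^2+d^2$.
Hence $a\le\sqrt2\,\sigma+2d$, and the claim follows from $\sigma^\cL\le\sqrt2\,a$.
\end{proof}

\begin{theorem}\label{thm:pd}
Consider the primal-dual variant under Model Assumption~\ref{asm:pd}.
\begin{enumerate}
\item Under the hypotheses of Theorem~\ref{thm:inner}, $\sigma_j^\cL$, $\xi_j^\cL$ and $c_j^\cL$ tend to zero along $\cS$, and the stopping test is met after finitely many iterations.
\item If every inner loop stops and Parameter Assumption~\ref{asm:param} holds, then for all large $k$,
\[
  w_k^\cL:=-\bar c_k^\cL/\bar\nu_k^\cL\in\nabla f(\bar x_k)-\bar z_k+\partial\psi(\bar c_k^\cL;\bar x_k)
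  \quad\text{and}\quad
  \|w_k^\cL\|\le\sqrt2\,\epsilon_{d,k}.
\]
If Model Assumption~\ref{asm:limit} also holds, every limit point of $\{(\bar x_k,\bar z_k)\}$ is a KKT pair.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:inner} and Lemma~\ref{lem:compare} give $r_j\to0$, and $\sigma_j^\cL\to0$ along $\cS$.
The rest of part~1 follows from $\xi^\cL=\nu^\cL(\sigma^\cL)^2$, \eqref{eq:basic} and~\eqref{eq:nu}.

The derivation of~\eqref{eq:small} and~\eqref{eq:incl} does not depend on the multiplier $v$ in~\eqref{eq:cauchy}, and $\nu^\cL$ satisfies~\eqref{eq:nu}.
Both relations therefore hold with $(\bar z_k,\bar c_k^\cL,\bar\nu_k^\cL)$ in place of $(\bar y_k,\bar c_k,\bar\nu_k)$, which is the first claim of part~2.
We pass to the limit as in Corollary~\ref{cor:limit}, using $\bar X_k\bar z_k=\mu_ke+\bar r_k\to0$.
\end{proof}

Condition~\eqref{eq:epsp} is not needed for this variant.
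With $\bar c_k^\cL$, $\bar\nu_k^\cL$ and $w_k^\cL$, the proof of Corollary~\ref{cor:approx} gives the same bounds without the term $\epsilon_{p,k}/\kappa_k$, as in \cite[Theorem~7]{LO}.

\section{Counterexamples}\label{sec:examples}

The proofs above do not rely on this section, which justifies the two conditions singled out in the introduction.

\subsection{A complementarity tolerance that is too large}

We show that without~\eqref{eq:epsp}, the conclusions of \cite[Theorem~3 and Corollary~2]{LO} can fail.
Let $n=1$, $f(x)=x$ and $h=\psi=0$.
With $a_0:=\frac12$ and $a_{k+1}:=a_k^3$, take
\[
  \mu_k=a_k^3,\qquad \delta_k=a_k^2,\qquad \epsilon_{d,k}=\mu_k^2,\qquad \epsilon_{p,k}=\mu_k.
\]
Let $\alpha=\beta=\Delta_{k,0}=1$, $\eta_1=\eta_2=\frac13$ and $\nu=\frac12$.
Use the quadratic model with $B=0$ and $\kappa_{\rm bar}=1$; its Hessian is $1$, because $z\ge1\ge x$ below.
Start from $x_{0,0}=a_0$ and $z_{0,0}=2$, and set $z_{k+1,0}=\bar z_k$.

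Suppose that loop $k$ starts at $x=a=a_k$ with $z\in(1,2]$.
The Cauchy step is the left endpoint $c=-a(1-\delta)$ of $C$, and $\xi=a(1-\delta)^2$, so $\sigma>\epsilon_{d,k}$.
Take $s=c$.
Since $\delta\le\frac14$,
\[
  m(0)-m(s)=(1-\tfrac a2)\,\xi\in[\tfrac34\xi,\,a],
  \qquad
  F_k(x)-F_k(x+s)=a(1-\delta+\delta\log\delta)\ge\tfrac25a.
\]
Thus $\rho\ge\eta_2$, and the radius does not decrease.
The model error is $a^3(\delta-1-\log\delta)-\frac12s^2$.
Its first term is nonnegative and at most $2a^3\log(1/a)\le\frac34a^2\le\frac43s^2$.
So Step Assumption~\ref{asm:step} holds with $\kappa_{\rm m}=1$ and $\kappa_{\rm mdc}=\frac34$ for all $k$.

The new point $x^+=\mu_k=a_{k+1}$ minimizes $F_k$, so $\sigma^+=0$.
The value $\hat z=1+(1-\delta)(z-1)$ lies between $y^+=1$ and $z$, both of which belong to $\mathcal I$.
Hence $z^+=\hat z\in(1,2]$ and $|r^+|\le\mu_k$, and the loop stops.
By induction,
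\[
  \bar x_k=\mu_k\to0,\qquad \bar z_k=1+\prod_{i\le k}(1-\delta_i)\to z^*>1,
\]
because $\sum_i\delta_i<\infty$.

All the hypotheses of~\cite{LO} hold.
In particular, $f+h\ge0$ at the iterates, $\kappa_{{\rm mdb},k}=\mu_k$ gives $\epsilon_{d,k}/\kappa_{{\rm mdb},k}\to0$, and the constants that determine the lower bound on the radii do not depend on $k$.
Yet $w_k=1-\bar z_k\not\to0$, and $(0,z^*)$ is not a KKT pair.

\subsection{Unbounded inner iterates}

We show that lower bounds on $f+h$ and $F_k$ guarantee neither the conclusion of \cite[Proposition~6]{LO} nor termination.
By Remark~\ref{rem:exact}, the latter can fail only with an inexact model of $h$.
Let $n=3$, $\mu=1$, $f=0$ and
\[
  h(x)=\log\max(1,x_1x_2x_3)+1/x_2+1/x_3\quad\text{if }x_2,x_3>0,
\]
with $h=+\infty$ elsewhere.
Then $h\ge0$ and $F_k\ge0$, and $F_k(x)=1/x_2+1/x_3$ when $x>0$ and $x_1x_2x_3>1$.
At such points, let $\varphi$ and $\psi$ be first-order Taylor models; for $\varphi$, this is the bounded choice $B=-\Theta$.
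Take $\alpha=\nu=1$, $\beta=3$, $\Delta_{k,0}=2$ and $\delta=\eta_2=\kappa_{\rm zul}=\frac12$.

Consider $x=(u,\lambda,\lambda)$ with $\lambda\ge2$ and $p:=u\lambda^2\in(1,8]$.
Then $c=(0,\lambda^{-2},\lambda^{-2})$ and $\xi=\|c\|^2$.
Take $s=c+(\tau u,0,0)$, with $\tau=1$ if $p\le2$ and $\tau=-\frac12$ otherwise.
We have $\|s\|\le3\|c\|<2$, $x+s\ge x/2$, and $p^+=(1+\tau)(1+\lambda^{-3})^2p\in(1,8]$.
The predicted decrease is $\xi$, and the actual decrease is $\xi/(1+\lambda^{-3})$.
So Step Assumption~\ref{asm:step} holds with $\kappa_{\rm m}=1$, and $\rho\ge\frac89$.
The radius does not decrease, and the construction can be repeated.
Along the iterates, $\lambda^+=\lambda+\lambda^{-2}$, so $\lambda\to\infty$ and $u\to0$.

Start with $z_1=2/(3u)$, so that the first component of $r$ is $-\frac13$.
This value is a fixed point of~\eqref{eq:identity} for both $t_1=1$ and $t_1=-\frac12$, and $\hat z_1=\frac23y_1^+$ is unaffected by the projection.
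Hence $\|r\|\ge\frac13$ at every iteration, and the loop never stops if $\epsilon_{p,k}<\frac13$.

\section{Discussion and future work}

We have derived the global convergence of RIPM directly from the definition of the algorithm.
For the inner iterations, Lemma~\ref{lem:dual} and a sum over successful steps replace the appeal to the convergence theory of~\cite{ABO} and the analysis of the dual safeguard.
For the outer iterations, the bound $\nu\le\alpha\Delta$ replaces the assumption on the radii, and Fermat's rule replaces the sum rules.
For the primal-dual measure, Lemma~\ref{lem:compare} replaces set convergence, epi-convergence and the convergence theorem for minimizers.

We have not reproved the auxiliary results of~\cite{LO} that this route does not need.
They include the epi-convergence of $F_k$, the sufficient conditions for the model and step assumptions, and the assertion of \cite[Proposition~10]{LO} that $\sigma_j\to0$ along unsuccessful iterations as well.

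Leconte and Orban ask whether their primal-dual variant can be analyzed without convexity.
Theorem~\ref{thm:pd} shows that it can, once the step length in the stopping test is halved.
We make no claim for a nonconvex model with $\nu^\cL=\nu$, and the practical effect of the modification remains to be tested.

\begin{thebibliography}{10}

\bibitem{ABLO}
A.~Y. Aravkin, R.~Baraldi, G.~Leconte, and D.~Orban.
Corrigendum: A proximal quasi-Newton trust-region method for nonsmooth regularized optimization.
Cahier du GERAD G-2021-12-SM, 2023; revised 2024.

\bibitem{ABO}
A.~Y. Aravkin, R.~Baraldi, and D.~Orban.
A proximal quasi-Newton trust-region method for nonsmooth regularized optimization.
\emph{SIAM J. Optim.}, 32(2):900--929, 2022.

\bibitem{AD}
B.~Azmi and A.~De~Marchi.
Interior-point proximal methods for nonsmooth optimization in Hilbert spaces with cone-ordered constraints.
arXiv:2609.13813, 2026.

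\bibitem{CGOT}
A.~R. Conn, N.~I.~M. Gould, D.~Orban, and Ph.~L. Toint.
A primal-dual trust-region algorithm for non-convex nonlinear programming.
\emph{Math. Program.}, 87:215--249, 2000.

\bibitem{CGT}
A.~R. Conn, N.~I.~M. Gould, and Ph.~L. Toint.
\emph{Trust-Region Methods}.
SIAM, Philadelphia, 2000.

\bibitem{DT}
A.~De~Marchi and A.~Themelis.
An interior proximal gradient method for nonconvex optimization.
\emph{Open J. Math. Optim.}, 5, article no.~3, 2024.

\bibitem{LO}
G.~Leconte and D.~Orban.
An interior-point trust-region method for nonsmooth regularized bound-constrained optimization.
Cahier du GERAD G-2024-17, arXiv:2402.18423, 2024.

\bibitem{RW}
R.~T. Rockafellar and R.~J.-B. Wets.
\emph{Variational Analysis}.
Springer, Berlin, 1998.

\bibitem{TY}
P.~Tseng and S.~Yun.
A coordinate gradient descent method for nonsmooth separable minimization.
\emph{Math. Program.}, 117:387--423, 2009.

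\bibitem{Wright}
S.~J. Wright.
\emph{Primal-Dual Interior-Point Methods}.
SIAM, Philadelphia, 1997.

\end{thebibliography}

\end{document}
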